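# Sharp Exponents for LP-Based Local Approximation of Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz, Kaibel, Peinhardt, Rambau, and Tuchscherer approximate the optimal cost of a discounted Markov Decision Problem (MDP) at one state by a linear program on $O(\delta^{-\log(cd)/\log(1/\alpha)})$ states. Here $\alpha$ is the discount factor, $\delta$ is the normalized accuracy, and $c$ and $d$ bound the numbers of controls and of successors per control. For bounded nonnegative costs, we replace $d$ by the exponential of a Rényi entropy. The new exponent is never larger, can be finite for infinite $d$, and is best possible for every nontrivial finite family of local transition laws with finite supports. For MDPs with finitely many successors per control, we also give a column generation algorithm that reaches an $\varepsilon$-close lower bound with $O(N^a\delta^{-b})$ states. Here $N$ is the size of a smallest state set giving accuracy $\varepsilon/2$, and $(a,b)$ is any pair satisfying an explicit local inequality. For each of the above families, these bounds determine the exact worst-case exponent of deterministic local methods when $N$ is bounded by a power of $1/\delta$.

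## 1 Introduction

MDP models of dispatching and other online problems usually have too many states to be solved completely. To judge a decision, however, one only needs bounds on the optimal cost $J^*(i_0)$ at the current state $i_0$. A lower bound is obtained by restricting the linear programming formulation to a small set of states. The question is how many states are needed and how to find them.

Let the stage costs lie in $[0,G]$, and put $\delta=\varepsilon(1-\alpha)/G$. Suppose that each state has at most $c$ controls, each with at most $d$ successors, where $cd\ge2$. The main theorem of Heinz et al. [12] provides an $\varepsilon$-close lower bound from
$$O(\delta^{-\kappa_0})\ \text{ states},\qquad \kappa_0=\frac{\log(cd)}{\log(1/\alpha)}.$$
This many states are necessary on a tree with uniform transition probabilities [12, 13]. But the bound treats a rare transition like a frequent one, and it does not improve when the instance at hand admits a small state set. We address both points.

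Our structural result, Theorem 1, replaces $\kappa_0$ by any $\kappa>0$ such that
$$\sum_{u\in U(i)}\exp H_{\kappa/(1+\kappa)}\big(p_{i\cdot}(u)\big)\le\alpha^{-\kappa}\qquad\text{for all states } i,$$
where $H_\gamma$ is the Rényi entropy of order $\gamma$. In a finite MDP this allows $\kappa<\kappa_0$, unless some state has $c$ controls that are all uniform on $d$ successors.

Our algorithmic result, Theorem 2, compares column generation with a smallest set giving accuracy $\varepsilon/2$. Neither this set nor its size $N$ is known to the algorithm. Under the hypotheses of [12], the algorithm reaches accuracy $\varepsilon$ with
$$O\Big(\min\big\{N\delta^{-\beta_0},\ (N/\delta)^{\gamma_0}\big\}\Big)\ \text{ states},\qquad \beta_0=\frac{\log d}{\log(d/\alpha)},\quad \gamma_0=\frac{\log(cd)}{\log(cd/\alpha)},\tag{1}$$
for fixed $c$, $d\ge2$, and $\alpha$. The second term equals $N^{\gamma_0}(\delta^{-\kappa_0})^{1-\gamma_0}$, a weighted geometric mean of $N$ and the bound of [12]. Thus (1) is of smaller order than that bound whenever $N$ is. The guarantee concerns the quality of the lower bound and does not in general come with a stopping test. Theorem 3 shows that no deterministic local method improves the exponent given by Theorems 1 and 2 together, for any nontrivial finite family of local transition laws with finite supports.

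Apart from [12, 13], the closest work we know is the optimistic planning algorithm of Buşoniu and Munos [4]. It expands a leaf of largest discounted probability under an optimistic policy and is analyzed through a near-optimality exponent. They already show that nearly deterministic two-point transitions lower the exponent. Remark 4 shows that choosing a state of largest weight does not achieve our bounds. Growing a state set along an optimistic policy is also the principle of LAO\* [11], and the optimal efficiency of A\* in deterministic search is classical [9]. Smallest sufficient state sets are studied in verification as minimal critical subsystems [18] and cores [15], where finding them is NP-hard. Sampling methods [14, 10, 2, 3] need no bound on $d$, but they count simulator calls and return statistical estimates. We assume exact transition probabilities and obtain bounds that are always valid.

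Several of our tools are borrowed. Tilting a distribution and applying Hölder's inequality is how Rényi entropy enters coding and guessing [5, 1]. Spreading a budget over candidates until one is paid for comes from the evaluation of priced functions [6, 7]. The lower bound combines the folklore adversary for AND/OR trees (see [17]) with the method of types [8].

Section 2 fixes the notation. Section 3 proves the structural result, and Section 4 applies it to policies and controls. The algorithm is analyzed in Section 5, and Section 6 proves the matching lower bounds.

## 2 Preliminaries

The state space $S$ is finite or countable. Each state $i$ has a finite nonempty set $U(i)$ of controls, with transition probabilities $p_{ij}(u)$ and expected stage costs $0\le g(i,u)\le G$. The discount factor is $\alpha\in(0,1)$. We write $J_\mu$ for the value function of a policy $\mu$ and $J^*$ for the optimal value function. Throughout, $i_0$ is a fixed state, $C=G/(1-\alpha)$, and $\delta=\varepsilon/C\in(0,1)$. For a function $r$ on $S$, let $r(T)=\sum_{j\in T}r(j)$.

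For a finite set $X\ni i_0$, the reduced LP of [12] is
$$\max\Big\{J(i_0)\ \Big|\ J(i)\le g(i,u)+\alpha\sum_{j\in X}p_{ij}(u)J(j)\quad\forall i\in X,\ u\in U(i)\Big\}.\tag{$\mathrm L_X$}$$
For any finite $X$, let $\underline J_X$ be the unique function that vanishes outside $X$ and satisfies
$$J(i)=\min_{u\in U(i)}\Big\{g(i,u)+\alpha\sum_{j\in S}p_{ij}(u)J(j)\Big\}\qquad\forall i\in X.\tag{2}$$
Define $\overline J_X$ in the same way, with value $C$ outside $X$. By monotonicity and contraction of the Bellman operator [16], the optimal value of $(\mathrm L_X)$ is $\underline J_X(i_0)$, and
$$0\le\underline J_X\le\underline J_Y\le J^*\le\overline J_Y\le C\qquad\text{for }X\subseteq Y.$$
Since the costs are nonnegative, we also have
$$\underline J_X(i)\le g(i,u)+\alpha\sum_jp_{ij}(u)\underline J_X(j)\qquad\forall i\in S,\ u\in U(i).\tag{3}$$
We call $X$ *$\varepsilon$-close* if $J^*(i_0)-\underline J_X(i_0)\le\varepsilon$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-close set containing $i_0$.

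A *path* is a sequence $\rho=(i_0,u_0,i_1,\dots,u_{t-1},i_t)$, with $t\ge0$, of positive *weight*
$$w(\rho)=\prod_{l<t}\alpha\, p_{i_li_{l+1}}(u_l).$$
Given $X$, choose a policy $\mu$ attaining the minima in (2) for $\underline J_X$. An *exit path* follows $\mu$ and has its last state, and no other, outside $X$. The *reduced profit* $r(j)$ is the total weight of the exit paths ending in $j$. These are the reduced profits of [12] for the dual solution belonging to $\mu$. No exit path is a proper prefix of another, so $r(S)\le1$.

**Lemma 1.** *Let $X$, $\mu$, and $r$ be as above. If $V$ is bounded and $V(i)\le g(i,\mu(i))+\alpha\sum_jp_{ij}(\mu(i))V(j)$ for all $i\in X$, then*
$$V(i_0)-\underline J_X(i_0)\le\sum_jr(j)V(j).$$
*In particular, for every finite $T\subseteq S$,*
$$\overline J_X(i_0)-\underline J_X(i_0)\le C\,r(S),\qquad \underline J_T(i_0)-\underline J_X(i_0)\le C\,r(T).\tag{4}$$

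*Proof.* The difference $\Delta=V-\underline J_X$ equals $V$ outside $X$ and satisfies $\Delta(i)\le\alpha\sum_jp_{ij}(\mu(i))\Delta(j)$ on $X$. Iterate this inequality from $i_0$, stopping each path when it leaves $X$. The paths still in $X$ after $t$ steps contribute at most $\alpha^t\|\Delta\|_\infty$, which tends to zero. For (4), take $V=\overline J_X$ and, using (3), $V=\underline J_T$. $\square$

## 3 The Structural Result

Our first theorem bounds the number of states in terms of the transition probabilities themselves. Their supports may be infinite.

**Theorem 1.** *Let $\kappa>0$ and $\gamma=\kappa/(1+\kappa)$, and suppose that*
$$\sum_{u\in U(i)}\Big(\sum_jp_{ij}(u)^\gamma\Big)^{1/(1-\gamma)}\le\alpha^{-\kappa}\qquad\forall i\in S.\tag{5}$$
*Then, for every $\varepsilon\in(0,C)$, there is a set $\hat S\ni i_0$ with the following properties:*

*(i) $|\hat S|\le\max\{2,(1-\alpha^\gamma)^{-1}\}\,\delta^{-\kappa}$.*

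*(ii) $\overline J_{\hat S}(i_0)-\underline J_{\hat S}(i_0)\le\varepsilon$. In particular, $\hat S$ is $\varepsilon$-close.*

*The same set works for all stage costs in $[0,G]$.*

We set up the proof in the generality needed in Section 5.

**Definition 1 (Admissible pair).** Let $0<b\le a\le1$ and $F_i(u)=\sum_j(\alpha p_{ij}(u))^b$. The pair $(a,b)$ is *admissible* if every state $i$ satisfies
$$\sum_{u\in U(i)}F_i(u)^{1/(1-a)}\le1.\tag{6}$$
For $a=1$, condition (6) is read as $\max_uF_i(u)\le1$. We put
$$s=b/a,\qquad\theta=(1-a)/a,\qquad K_b=\max\{2,(1-\alpha^b)^{-1}\}.$$

Condition (5) says precisely that $(\gamma,\gamma)$ is admissible.

**Definition 2 (Weighted neighborhood).** For an admissible pair with $a<1$, give each transition the *share*
$$\phi_i(u,j)=F_i(u)^{a/(1-a)}(\alpha p_{ij}(u))^b.$$
Let $\phi(\rho)$ be the product of the shares along a path $\rho$. For real $m\ge1$, let $A_m$ be the set of last states of the paths with $\phi(\rho)\ge1/m$. For $a=1$, let $A_m=\emptyset$.

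**Lemma 2.** *For every admissible pair and every $m\ge1$, we have $|A_m|\le K_bm$. Moreover, the reduced profits of every finite set $X$ satisfy*
$$\sum_{j\notin A_m}r(j)^s\le m^{-\theta}.\tag{7}$$

*Proof.* For the size bound we may assume $a<1$. By (6), we have $F_i(u)\le1$ and
$$\sum_{u,j}\phi_i(u,j)\le1,\qquad\phi_i(u,j)\le\alpha^b.$$
Hence the paths with $\phi(\rho)\ge1/m$ form a finite rooted tree. We show by induction from the leaves that the subtree rooted at $\rho$ has at most $K_bz-1$ nodes, where $z=m\phi(\rho)\ge1$.

- If $\rho$ has no child, this follows from $K_b\ge2$.
- If it has one child, the count is at most $1+(K_b\alpha^bz-1)\le K_bz-1$, because $K_b(1-\alpha^b)\ge1$.
- If it has at least two children, the count is at most $1+K_bz-2$.

At the root we obtain $|A_m|\le K_bm$.

For (7), consider the tilted transition probabilities $\tilde p_{ij}(u)=(\alpha p_{ij}(u))^b/F_i(u)$, and let $\tilde p(\rho)$ be their product along $\rho$. The exit paths follow one policy, and none is a proper prefix of another. Their tilted probabilities therefore sum to at most one.

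If $a<1$, comparing exponents gives $(\alpha p_{ij}(u))^s=\tilde p_{ij}(u)\,\phi_i(u,j)^\theta$. A path ending outside $A_m$ has $\phi(\rho)<1/m$, and thus
$$w(\rho)^s\le\tilde p(\rho)\,m^{-\theta}.$$
If $a=1$, the same inequality holds because $\theta=0$ and $F_i(u)\le1$. Since $s\le1$, the number $r(j)^s$ is at most the sum of $w(\rho)^s$ over the exit paths ending in $j$. Summing over $j\notin A_m$ proves (7). $\square$

*Proof (Theorem 1).* Take $a=b=\gamma$, so that $s=1$ and $\theta=1/\kappa$. Let $m=\delta^{-\kappa}$ and $\hat S=A_m$. Lemma 2 gives (i). The reduced profits of $X=\hat S$ vanish on $A_m$, so (7) gives $r(S)\le\delta$. Now (ii) follows from (4). $\square$

The set $\hat S$ can be found by inspecting only its own states, because the shares of the transitions leaving a state depend only on the data of that state.

*Remark 1.* The summands in (5) are $\exp H_\gamma(p_{i\cdot}(u))$, where $H_\gamma(p)=\frac1{1-\gamma}\log\sum_jp_j^\gamma$. For a law on at most $d$ points, the summand is at most $d$, with equality only for the uniform law on $d$ points. So (5) holds with $\kappa=\kappa_0$ under the hypotheses of [12]. If $S$ is finite and no state has $c$ such uniform controls, all these inequalities are strict, and a smaller $\kappa$ works by continuity.

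For example, let $\alpha=0.9$, and let every state have two controls with probabilities $(0.99,0.01)$. Then $\kappa_0\approx13.16$, while (5) holds with $\kappa=7.3$.

## 4 Applications

As in [12], a policy or a single control can be evaluated by deleting the competing controls from the MDP. Deleting controls preserves (5) and (6), so Theorem 1 applies to the restricted problem, as does Theorem 2 below. For a fixed policy $\mu$, condition (5) reduces to $H_\gamma(p_{i\cdot}(\mu(i)))\le\kappa\log(1/\alpha)$ for all $i$.

Theorem 1 also produces a policy. Let $\mu$ attain the minima for $\underline J_{\hat S}$ on $\hat S$ and be arbitrary elsewhere. Lemma 1 with $V=J_\mu$ gives $J_\mu(i_0)\le J^*(i_0)+\varepsilon$.

Finally, suppose that $|U(i)|$ and $\sum_jp_{ij}(u)^{\gamma_1}$ are uniformly bounded for some $\gamma_1\in(0,1)$. Since $H_\gamma$ is nonincreasing in $\gamma$, condition (5) then holds for all large $\kappa$. This covers transitions driven by a Poisson or geometric number of arrivals with bounded mean, for which no finite $d$ exists.

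## 5 Algorithmic Approach

The set in Theorem 1 ignores the costs and may be much larger than $N(\varepsilon)$. To exploit the costs, we use column generation with a pricing rule that accumulates powers of the reduced profits. In this section every control has finitely many successors. No uniform bound on their number is assumed.

The algorithm takes a finite nonempty set $E\subset(0,1]$ of exponents. It starts with $S_0=\emptyset$ and an *account* $x(j)=0$ for each state. Iteration $t=0,1,\dots$ has three steps.

1. Compute $\underline J_{S_t}$ and the reduced profits $r_t$. If $r_t\equiv0$, stop.
2. Set
$$q_t^{(e)}(j)=\frac{r_t(j)^e}{\sum_l r_t(l)^e}\quad(e\in E),\qquad q_t=\frac1{|E|}\sum_{e\in E}q_t^{(e)}.$$
3. Let $\lambda_t$ be the minimum of $(1-x(j))/q_t(j)$ over the states with $q_t(j)>0$. Replace $x$ by $x+\lambda_tq_t$, and add one minimizing state to $S_t$ to obtain $S_{t+1}$.

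The first state added is $i_0$. Each iteration uses only the data of the states in $S_t$. If the algorithm stops at iteration $t$, then $\underline J_{S_t}(i_0)=J^*(i_0)$ by (4), and we put $S_n=S_t$ for $n>t$. Thus $|S_n|\le n$.

**Theorem 2.** *Suppose that every control has finitely many successors. Let $(a,b)$ be admissible, let $0<\eta\le1/2$, and suppose that $E$ contains a number $e$ with*
$$\frac ba\le e\le\frac ba+\frac1{\log_2(1/\eta)}.\tag{8}$$
*Then, for every finite nonempty $T\subseteq S$,*
$$\underline J_{S_n}(i_0)\ge\underline J_T(i_0)-C\eta\qquad\text{whenever}\quad n\ge|E|\,(K_b+2)\,|T|^a\eta^{-b}.$$
*In particular, if (8) holds for $\eta=\delta/2$, then $S_n$ is $\varepsilon$-close for all*
$$n\ge|E|\,(K_b+2)\,N(\varepsilon/2)^a\,(2/\delta)^b.$$

*Proof.* Suppose that $n\ge1$ and $\underline J_{S_n}(i_0)<\underline J_T(i_0)-C\eta$. Then the algorithm has completed $n$ iterations. By monotonicity and (4), we have $r_t(T)>\eta$ for all $t<n$.

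No account ever exceeds one, and each added state has account one. Since each $q_t$ is a probability vector,
$$\sum_{t<n}\lambda_t\ge n,\qquad\sum_{t<n}\lambda_tq_t(Y)\le|Y|\quad\text{for every finite }Y\subseteq S.\tag{9}$$

Put $m=|T|^a\eta^{-b}\ge1$, so that $m^{-\theta}=m\eta^s/|T|$. From $e\le1$ and (8) we get
$$\sum_{j\in T}r_t(j)^e\ge r_t(T)^e>\eta^e\ge\eta^s/2.$$
On the other hand, $e\ge s$ and $r_t\le1$, so Lemma 2 gives
$$\sum_{j\notin A_m}r_t(j)^e\le\frac{m\eta^s}{|T|}<\frac{2m}{|T|}\sum_{j\in T}r_t(j)^e.$$
Normalizing and using $q_t^{(e)}\le|E|\,q_t$, we obtain
$$1<q_t^{(e)}(A_m)+\frac{2m}{|T|}q_t^{(e)}(T)\le|E|\Big(q_t(A_m)+\frac{2m}{|T|}q_t(T)\Big).$$
Multiply by $\lambda_t$ and sum over $t<n$. By (9) and Lemma 2,
$$n<|E|\,(|A_m|+2m)\le|E|\,(K_b+2)\,m.$$
This proves the first claim. For the second, let $T$ be a smallest $(\varepsilon/2)$-close set containing $i_0$. $\square$

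*Remark 2.* The choice $E=\{b/a\}$ gives $O(N(\varepsilon/2)^a\delta^{-b})$ states for all accuracies in a single run. If no admissible pair is known, take $E=\{1/\nu,2/\nu,\dots,1\}$ with $\nu=\lceil\log_2(1/\eta)\rceil$. Then (8) holds for all admissible pairs at once, at the price of the factor $\nu$.

Under the hypotheses of [12], concavity gives $F_i(u)\le d(\alpha/d)^b$. Hence $(\gamma_0,\gamma_0)$ is admissible, and so is $(1,\beta_0)$ if $d\ge2$. The choice $E=\{\beta_0,1\}$ proves (1).

*Remark 3.* The algorithm need not recognize that it has become $\varepsilon$-close, since its upper bound may still be poor. It does have a stopping test when the aim is to prove $J^*(i_0)\ge v$ for a given $v$, as in certifying that a known policy is nearly optimal. If some set $T$ proves the bound $v+C\eta$, the algorithm proves the bound $v$ within the number of iterations given in Theorem 2.

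*Remark 4.* The rule of [12], which adds a state of maximum reduced profit, does not achieve these bounds when reduced profits are taken as in Section 2. Let all costs equal $G$. Let $i_0$ have one control, leading with probability $1/2$ each to the roots of two infinite binary trees. In the left tree, each state has two deterministic controls. In the right tree, each state has one control with two equally likely successors. Condition (5) holds with $\kappa=\log2/\log(1/\alpha)$. By Theorems 1 and 2, our algorithm with $E=\{1\}$ needs $O(\delta^{-\kappa})$ states.

For small $\delta$, an $\varepsilon$-close set must contain a right state at a distance $l$ from $i_0$ with $\alpha^{l+1}\le2\delta$. When the maximum rule adds this state, its reduced profit is $(\alpha/2)^l$. Let $t$ be the least distance from $i_0$ of a left state missing at that time. One such state has reduced profit $\alpha^t/2$, so $t\ge(1+\kappa)l-\kappa$. The rule has therefore already added at least
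$$2^{t-1}-1=\Omega\big(\delta^{-\kappa(1+\kappa)}\big)$$
states. For $\alpha=0.9$, the two exponents are about $6.6$ and $49.9$.

## 6 Optimality Results

A *profile* $P$ is a finite nonempty set $U_P$ of controls, each with a finite vector $(p_j(u))_j$ of positive probabilities summing to one. We call the indices $j$ *outcomes*. Let $\mathcal P$ be a finite family of profiles that is *nontrivial*, meaning that some profile has at least two pairs $(u,j)$. An MDP has *type $\mathcal P$* if, at each state, the controls and their positive transition probabilities form a profile in $\mathcal P$.

A pair $(a,b)$ with $0<b\le a\le1$ is admissible for $\mathcal P$ if (6) holds for all its profiles. Let $\gamma$ be the least number for which $(\gamma,\gamma)$ is admissible. Lemma 3 shows that it exists and lies in $(0,1)$. Put
$$\kappa=\frac\gamma{1-\gamma},\qquad\Phi(\sigma)=\min\Big\{\kappa,\ \inf_{(a,b)\text{ admissible}}(a\sigma+b)\Big\}.$$

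A *deterministic local method* selects states one at a time. Selecting a state reveals its controls, costs, and transition probabilities. Each selection depends only on the data revealed so far and on the parameters $i_0,\mathcal P,\alpha,G,\varepsilon,\sigma$. Let $n_\sigma(\delta)$ be the least $n$ such that some method of this kind obtains an $\varepsilon$-close set within $n$ selections on every MDP of type $\mathcal P$ with $N(\varepsilon/2)\le\delta^{-\sigma}$.

**Theorem 3.** *Fix $\alpha$, $G$, and a nontrivial finite family $\mathcal P$ of profiles. As $\delta\to0$, the following hold.*

*(i) There is a countable MDP of type $\mathcal P$ with $N(\varepsilon)=\Theta(\delta^{-\kappa})$.*

*(ii) For every fixed $\sigma>0$, we have $n_\sigma(\delta)=\delta^{-\Phi(\sigma)+o(1)}$. The lower bound holds even for finite MDPs with $N(0)\le\delta^{-\sigma}$ whose transition probabilities are known in advance.*

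The proof needs an entropy formula for admissibility and a family of hard instances. Regard the sets $U_P$ as disjoint. For a nonnegative array $y=(y_{uj})$ indexed by the pairs of all profiles, write $y_u=\sum_jy_{uj}$, $y_P=\sum_{u\in U_P}y_u$, and $|y|=\sum_Py_P$. Omitting terms with zero coefficient, define
$$\chi(y)=\sum_{u,j}y_{uj}\log\frac{y_u}{y_{uj}},\qquad\pi(y)=\sum_P\sum_{u\in U_P}y_u\log\frac{y_P}{y_u},\qquad\omega(y)=\sum_{u,j}y_{uj}\log\frac1{\alpha p_j(u)}.$$
The functions $\chi$ and $\pi$ are nonnegative, continuous, concave, and homogeneous of degree one. The function $\omega$ is linear with positive coefficients. Nonnegativity of relative entropy gives
$$\omega(y)-\chi(y)\ge|y|\log(1/\alpha).\tag{10}$$

**Lemma 3.** *For $0\le a\le1$, let*
$$b^*(a)=\max\{\chi(y)+(1-a)\pi(y)\mid y\ge0,\ \omega(y)=1\}.$$
*Then (6) holds for all profiles if and only if $b\ge b^*(a)$. The number $\gamma$ exists, lies in $(0,1)$, and satisfies $b^*(\gamma)=\gamma$.*

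*Proof.* The three functions are homogeneous and additive over profiles. Hence $b\ge b^*(a)$ if and only if $\chi+(1-a)\pi-b\omega\le0$ at every probability vector $y$ supported on a single profile.

We use the Gibbs formula: for positive numbers $f_l$, the maximum of $\sum_lq_l\log(f_l/q_l)$ over probability vectors $q$ is $\log\sum_lf_l$. Put $F(u)=\sum_j(\alpha p_j(u))^b$. For fixed marginals $y_u$, the maximum of $\chi-b\omega$ is $\sum_uy_u\log F(u)$. Adding $(1-a)\pi$ and maximizing over the marginals gives
$$(1-a)\log\sum_uF(u)^{1/(1-a)}$$
if $a<1$, and $\max_u\log F(u)$ if $a=1$. This proves the first claim.

The function $b^*$ is continuous and nonincreasing. Nontriviality gives $b^*(0)>0$, and (10) gives $b^*(1)<1$. Its unique fixed point is therefore the least $a$ for which $(a,a)$ is admissible. $\square$

For a nonnegative integer array $k=(k_{uj})$, put
$$\Pi(k)=\frac{\prod_Pk_P!}{\prod_uk_u!},\qquad M(k)=\frac{\prod_uk_u!}{\prod_{u,j}k_{uj}!},\qquad w(k)=\prod_{u,j}(\alpha p_j(u))^{k_{uj}}.$$

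**Lemma 4.** *Let $k,k'$ be nonnegative integer arrays, let $Q$ be an integer with $1\le Q\le\Pi(k)$, and put $L=\Pi(k')M(k')$. For every deterministic local method there is a finite MDP of type $\mathcal P$, whose transitions do not depend on the method, such that:*

*(a) $J^*(i_0)=G\,M(k')\,w(k')\,w(k)$.*

*(b) $N(0)\le(|k|+|k'|+1)\,LQ$.*

*(c) As long as fewer than $LQM(k)/2$ states have been selected, their set $\hat S$ satisfies $\underline J_{\hat S}(i_0)\le J^*(i_0)/2$.*

*Proof.* **Construction.** Order the profiles. A *control word* for $k$ contains each control $u$ exactly $k_u$ times, with controls of earlier profiles preceding those of later profiles. There are $\Pi(k)$ control words. A *completion* attaches an outcome to each letter so that each pair $(u,j)$ occurs $k_{uj}$ times. Every control word has $M(k)$ completions.

Let $Z$ be a sufficiently large finite closed set of zero-cost states with profiles in $\mathcal P$. When several outcomes of one control are sent to $Z$, they go to distinct states.

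A nonempty set $W$ of control words defines a *block*. Its states are the prefixes of completions of words in $W$. The empty prefix is its root, and the completions are its leaves. A non-leaf state $v$ has the profile to which the next position belongs. Outcome $j$ of control $u$ leads from $v$ to $v(u,j)$ if this is a state of the block, and to $Z$ otherwise.

Call $u$ *open* at $v$ if some outcome stays in the block. Equivalently, the controls of $v$ followed by $u$ form a prefix of a word in $W$. Open controls cost $0$, and the others cost $G$.

Take the block of all control words for $k'$, and let $i_0$ be its root. Identify each of its $L$ leaves with the root of a separate copy of a block of $Q$ control words for $k$. We call the $QM(k)$ leaves of each copy *terminals*. A terminal has an arbitrary profile and leads only to $Z$. All its controls cost $G$ if it is *marked*, and $0$ otherwise.

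Any trajectory pays at most once. Hence an open control is always optimal at a non-leaf state of a block.

**Adversary.** View each copy as a Boolean formula. A non-leaf state is the AND of its open controls, an open control is the OR of its successors in the block, and a terminal is true if it is marked.

When a terminal is selected, find the lowest gate above it in its copy that has another unselected terminal below it. Mark the terminal if this gate is an AND, and leave it unmarked if it is an OR. If there is no such gate, the terminal is the last one of its copy, and we mark it. Terminals that the method never selects are treated afterwards by the same rule, in any order.

By induction from the leaves, each gate has the value of the last terminal treated below it. Indeed, the rule makes every input other than the last one completed true at an AND and false at an OR. This has three consequences:

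- The root of each copy is true.
- Each true OR has exactly one true input.
- Unmarking the last terminal of a copy would make its root false.

**Values.** A false state has optimal cost zero. At a true non-leaf state, every open control has exactly one true successor. Since all completions have weight $w(k)$, the root of each copy has optimal cost $Gw(k)$.

Now consider a state of the top block whose unused pairs form the array $k''$. Its optimal cost is $Gw(k)M(k'')w(k'')$. This follows by backward induction from the identity
$$M(k'')=\sum_{j:\,k''_{uj}>0}M(k''-\mathbf 1_{uj}),$$
which holds for every open $u$, where $\mathbf 1_{uj}$ is the unit array. This proves (a).

Let $T$ consist of the top block and, in each copy, the states reachable from the root through true states only. A copy contributes one state for each prefix of its $Q$ control words. Thus $|T|\le|k'|L+L(|k|+1)Q$. Every successor of $T$ outside $T$ has optimal cost zero, so $\underline J_T=J^*$ on $T$. This proves (b).

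In (c), fewer than $L/2$ copies have all their terminals in $\hat S$. In any other copy, the last terminal is outside $\hat S$. Unmarking it leaves $\underline J_{\hat S}$ unchanged and makes the optimal cost at the root of the copy zero. So $\underline J_{\hat S}$ vanishes at that root.

For each control word for $k'$, applying (3) along the word gives
$$\underline J_{\hat S}(i_0)\le w(k')\sum_v\underline J_{\hat S}(v),$$
where $v$ runs over its completions. Averaging over the $\Pi(k')$ words yields
$$\underline J_{\hat S}(i_0)\le\frac{w(k')}{\Pi(k')}\cdot\frac L2\cdot Gw(k)=\frac{J^*(i_0)}2.\qquad\square$$

*Proof (Theorem 3).* (i) By minimality of $\gamma$, some profile satisfies (6) with equality for $a=b=\gamma$. Let $D$ be its number of pairs. Take the infinite tree rooted at $i_0$ in which every state $v$ has this profile and distinct children $v_{uj}$. Let all costs equal $G$, so that $J^*\equiv C$.

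For a finite set $T\ni i_0$, put $f=1-\underline J_T/C$. Then $f=1$ outside $T$, and
$$f(v)=\max_u\sum_j\alpha p_j(u)f(v_{uj})\qquad\text{for }v\in T.$$
Define $\ell=1$ outside $T$ and $\ell(v)=\sum_{u,j}\ell(v_{uj})$ on $T$. We claim that $f^\gamma\ell^{1-\gamma}\ge1$ everywhere. This is clear outside $T$. If it holds at the children of $v\in T$, then Hölder's inequality gives, for each $u$,
$$\sum_j(\alpha p_j(u))^\gamma\le\sum_j\big(\alpha p_j(u)f(v_{uj})\big)^\gamma\ell(v_{uj})^{1-\gamma}\le f(v)^\gamma\Big(\sum_j\ell(v_{uj})\Big)^{1-\gamma}.$$
Raising to the power $1/(1-\gamma)$ and summing over $u$ gives $1\le f(v)^\kappa\ell(v)$, which is the claim at $v$.

If $T$ is $\varepsilon$-close, then $f(i_0)\le\delta$, and so $D|T|\ge\ell(i_0)\ge\delta^{-\kappa}$. Theorem 1 supplies the matching upper bound.

(ii) The upper bound follows from the local construction in Theorem 1 and from Theorem 2 with $E=\{b/a\}$.

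For the lower bound, consider
$$\Psi(y,z;a)=\chi(y)+a\sigma+(1-a)\big(\pi(y)+\kappa z\big)$$
for $a\in[0,1]$ and $(y,z)$ in the compact convex set given by $y\ge0$, $z\ge0$, and $\omega(y)+z=1$. Taking $z=0$ or $z=1$ shows that
$$\max_{y,z}\Psi(y,z;a)\ge a\sigma+\max\{b^*(a),(1-a)\kappa\}.$$
The right side is at least $\Phi(\sigma)$. For $a\ge\gamma$ this follows from Lemma 3, since $b^*(a)\le a$. For $a\le\gamma$, the affine function $a\sigma+(1-a)\kappa$ has the endpoint values $\kappa$ and $\gamma\sigma+\gamma$, and both are at least $\Phi(\sigma)$.

The function $\Psi$ is continuous, concave in $(y,z)$, and affine in $a$. By the minimax theorem, some $(y,z)$ therefore satisfies
$$\chi(y)+\min\{\sigma,\ \pi(y)+\kappa z\}\ge\Phi(\sigma).$$
Replacing $z$ by $\min\{z,\sigma/\kappa\}$ leaves the left side unchanged. With $\zeta=\min\{\pi(y),\sigma-\kappa z\}\ge0$, we then have
$$\omega(y)+z\le1,\qquad\kappa z+\zeta\le\sigma,\qquad\kappa z+\zeta+\chi(y)\ge\Phi(\sigma).\tag{11}$$

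A maximizer in the definition of $b^*(\gamma)$ satisfies $\chi+(1-\gamma)\pi=\gamma\omega$, which is equivalent to $\chi+\pi=\kappa(\omega-\chi)$. By (10), a nonnegative multiple $y'$ of it satisfies
$$\omega(y')-\chi(y')=z,\qquad\chi(y')+\pi(y')=\kappa z.\tag{12}$$

Fix $\xi\in(0,1)$ and put $h=(1-\xi)\log(1/\delta)$. Let $k=\lfloor hy\rfloor$ and $k'=\lfloor hy'\rfloor$, rounded componentwise. By Stirling's formula,
$$\log M(k)=h\chi(y)+o(h),\qquad\log\Pi(k)=h\pi(y)+o(h),\qquad\log w(k)=-h\omega(y)+o(h),$$
and likewise for $k'$ and $y'$. Take $Q=\min\{\Pi(k),\lfloor\exp(h\zeta)\rfloor\}$, so that $\log Q=h\zeta+o(h)$.

By (11) and (12), for all small $\delta$ the MDP of Lemma 4 satisfies
$$J^*(i_0)\ge G\exp(-h-o(h))>2\varepsilon,\qquad N(\varepsilon/2)\le N(0)\le\exp(h\sigma+o(h))\le\delta^{-\sigma}.$$
By Lemma 4(c), the method cannot obtain an $\varepsilon$-close set before it has selected
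$$\tfrac12LQM(k)\ge\exp\big(h\Phi(\sigma)-o(h)\big)=\delta^{-(1-\xi)\Phi(\sigma)+o(1)}$$
states. Since $\xi$ was arbitrary, the proof is complete. $\square$

*Remark 5.* For the profile with $c$ controls that are uniform on $d$ outcomes, Lemma 3 gives
$$b^*(a)=\frac{\log d+(1-a)\log c}{\log(d/\alpha)},\qquad\Phi(\sigma)=\min\{\sigma+\beta_0,\ \gamma_0(1+\sigma),\ \kappa_0\}.$$
By Remark 2, every pair admissible for this profile is admissible for all MDPs considered in [12]. This $\Phi$ is therefore the exact exponent for deterministic local methods on that whole class. It is strictly smaller than $\kappa_0$ for every $0<\sigma<\kappa_0$.
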